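# Block Toeplitz matrices and Szegő quadrature formulas characterize finitely generated virtually free groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finitely generated groups on which the Szegő theory of the unit circle holds with matrix coefficients. Consider the finite sets $S$ such that every positive semidefinite Toeplitz matrix $(\varphi(s^{-1}t))_{s,t\in S}$ with $k\times k$ blocks, $k$ arbitrary, is a moment matrix of a unitary representation of dimension $k|S|$. We prove that a finitely generated group is exhausted by such sets if and only if it is virtually free. The same groups are characterized by the Carathéodory–Toeplitz extension theorem for block matrices, and by the Fejér–Riesz theorem with operator coefficients. We also parametrize their strictly positive definite functions by Schur parameters, and we prove that chordality is necessary for matrix-valued positive definite extension, as conjectured by Bakonyi and Timotin. The constructions include the scalar case, whereas the converse statements use blocks of unbounded size.

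*Keywords:* Szegő quadrature formulas, Schur parameters, Toeplitz matrices, Fejér–Riesz factorization, chordal graphs, virtually free groups.

## 1. Introduction

Three classical facts underlie numerical integration on the unit circle. A positive semidefinite Toeplitz matrix of order $n$ is the moment matrix of a positive measure. This measure can be chosen with $n$ nodes, which gives the Szegő quadrature formulas [11]. Dually, a nonnegative Laurent polynomial is a Hermitian square (Fejér–Riesz), even when its coefficients are operators [19].

Cantero, Cruz-Barroso and González-Vera [5] study this theory for general orderings of the monomials $z^j$, that is, for exhaustions of the group $\mathbb Z$ by intervals. They prove a Favard theorem, ask which orderings give quadrature formulas with a maximal domain of validity, and obtain these formulas from unitary truncations of the multiplication operator. The same questions make sense on any group, the nodes being now irreducible unitary representations. One must then decide which finite sets can replace the intervals, and which groups have enough of them.

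Particular answers are known. The extension theorem fails for large boxes in $\mathbb Z^2$ (Calderón and Pepinsky [4], Rudin [20]), where there are not even degree bounds for sums of squares (Scheiderer [21]). On free groups, factorization was proved by McCullough [17] (see also [9]), and extension and Schur parameters by Bakonyi and Timotin [2]. Klep, Levenson and McCullough [14] obtain optimal degrees for free products of copies of $\mathbb Z_2$, and show that the corresponding statement fails for $\mathbb Z_2*\mathbb Z_3$. For amenable groups, Bakonyi and Timotin [3] proved extension from every symmetric set with chordal Cayley graph, and conjectured that chordality is necessary. Netzer and Thom [18] study scalar factorization on free groups and beyond, and an operator system formulation of the general problem is given in [12].

Our purpose is to solve the problem for matrix coefficients. The main result, Theorem 5.4, says that for a finitely generated group each of the three facts above is equivalent to the existence of a free subgroup of finite index. The first two are understood for blocks of all sizes along some exhaustion, and the third for operator coefficients. The individual sets that work are described in Theorem 5.2. We claim no novelty for the bare existence of sums of squares on virtually free groups. What appears to be new is the exact supports, the quadrature formulas of minimal size, and the converse statements.

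The paper is arranged as follows. Section 2 fixes the notation and recalls some known results. Schur parameters and a Favard theorem are obtained in Section 3. Section 4 relates extension to chordal graphs and contains the obstructions. The quadrature formulas are constructed in Section 5, where the main result is proved. Section 6 gives three examples.

## 2. Laurent polynomials on a group. Preliminary results

Let $\Gamma$ be a group with identity $1$, and let $H$ be a Hilbert space. A *Laurent polynomial* is a finite sum $f=\sum_g F_g\,g$ with $F_g\in\mathcal B(H)$. We put $f_*=\sum_gF_g^*\,g^{-1}$. We call $f$ *nonnegative* if
$$f(\pi):=\sum_gF_g\otimes\pi(g)\ge0$$
for every unitary representation $\pi$ of $\Gamma$.

For a finite set $S\subset\Gamma$, we say that $f$ is a *square over $S$* if $f=q_*q$, where $q=\sum_{s\in S}C_s\,s$ and the $C_s$ are bounded operators from $H$ into some Hilbert space. This includes finite sums of squares. It is equivalent to
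$$F_g=\sum_{s^{-1}t=g}G_{s,t}\quad\text{for some operator matrix }G=(G_{s,t})_{s,t\in S}\ge0. \tag{2.1}$$

For a finite set $Q$ and a $\mathcal B(H)$-valued function $\varphi$ defined on $Q^{-1}Q$, we consider the Toeplitz matrix
$$T_Q(\varphi)=\big(\varphi(s^{-1}t)\big)_{s,t\in Q}.$$
The notation $T>0$ means positive and invertible. A function on $\Gamma$ is *positive definite* if all $T_Q(\varphi)\ge0$, and *strictly* so if all $T_Q(\varphi)>0$. By Naimark's theorem, the positive definite functions are those of the form
$$\varphi(g)=V^*\pi(g)V, \tag{2.2}$$
with $\pi$ a unitary representation.

Let $H=\mathbb C^k$. If (2.2) holds for $g\in E$ and $\pi$ has finite dimension $N$, we call it a *quadrature formula of size $N$ for $\varphi$, exact on $E$*. For $\Gamma=\mathbb Z$, diagonalizing $\pi$ turns it into $\varphi(g)=\sum_{j=1}^N\lambda_jz_j^g$ with $|z_j|=1$ and $\lambda_j\ge0$. A formula exact on $S^{-1}S$ has size at least $\operatorname{rank}T_S(\varphi)$. Hence $k|S|$ is the least possible size when $T_S(\varphi)>0$.

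We say that $S$ has the *extension property* if, for every $k$, each $\varphi:S^{-1}S\to\mathbb C^{k\times k}$ with $T_S(\varphi)\ge0$ extends to a positive definite function on $\Gamma$.

For $k\times k$ coefficients we use the pairing
$$[f,\varphi]=\sum_g\sum_{i,j}(F_g)_{ij}\,\varphi(g)_{ij}.$$
Under (2.1) it equals $\operatorname{tr}\big(G\,T_S(\varphi)^T\big)$. If (2.2) holds on the support of $f$, it equals $\langle f(\pi)\xi,\xi\rangle$ with $\xi=\sum_je_j\otimes Ve_j$. Thus $[f,\varphi]\ge0$ in each of the following cases:

- **(P1)** $f$ is a square over $S$ and $T_S(\varphi)\ge0$.
- **(P2)** $f$ is nonnegative, and $\varphi$ agrees on the support of $f$ with a positive definite function.

The following duality goes back to [20] (see also [2,12]).

**Proposition 2.1.** *If $S$ has the extension property, then every nonnegative Laurent polynomial supported in $S^{-1}S$, with coefficients in any $\mathcal B(H)$, is a square over $S$.*

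*Proof.* Let first $H=\mathbb C^k$. The squares over $S$ form a convex cone, which is closed because $\operatorname{tr}G=\operatorname{tr}F_1$ in (2.1). If $f=f_*$ lies outside this cone, it is separated from it by a functional $[\,\cdot\,,\varphi]$ with $\varphi(g^{-1})=\varphi(g)^*$. Then $T_S(\varphi)\ge0$ and $[f,\varphi]<0$. By (P2), $f$ is not nonnegative.

For general $H$, compress the coefficients to finite-dimensional subspaces. The resulting matrices $G$ have norm at most $|S|\,\|F_1\|$, and any weak cluster point satisfies (2.1). □

By a *tree action* we mean an action of $\Gamma$ on a locally finite tree $X$, with finitely many orbits and finite vertex stabilizers $\Gamma_v$, in which no element interchanges the ends of an edge. The stabilizer of an edge $e=\{u,v\}$ is then $\Gamma_e=\Gamma_u\cap\Gamma_v$. We conclude this section with two known results.

**Proposition 2.2** ([13,23]). *A group has a tree action if and only if it is finitely generated and virtually free. Every finite subgroup then fixes a vertex.* □

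For such a group, $m(\Gamma)$ denotes the least common multiple of the orders of its finite subgroups, or equivalently of the numbers $|\Gamma_v|$.

**Proposition 2.3.** *Suppose that a group with finite symmetric generating set $A$ is not virtually free. Then for every $r\geq1$ its Cayley graph contains a geodesic $x_1,\dots,x_p$, with a vertex $x_c$, $1<c<p$, and a path from $x_p$ to $x_1$ whose vertices are all at distance greater than $r$ from $x_c$.*

*Proof.* The Cayley graph is not quasi-isometric to a tree (see [1]). By Manning's bottleneck criterion [16, Theorem 4.6], there is a geodesic whose ends can be joined by a path staying at distance at least $r+3$ from its midpoint. Replace the ends and the midpoint by nearest vertices on the geodesic. □

## 3. Schur parameters

Throughout this section a tree action on $X$ is fixed. For a finite nonempty subtree $B$, a vertex $v$ and an edge $e=\{u,v\}$, set
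$$Q_v=\{g:v\in gB\},\qquad Q_e=Q_u\cap Q_v,\qquad E(B)=\{g:gB\cap B\neq\emptyset\}.$$
These sets are finite, $Q_{\gamma v}=\gamma Q_v$, and $E(B)=\bigcup_vQ_v^{-1}Q_v$. A function $\varphi:E(B)\to\mathcal B(H)$ is called *$B$-positive* if $T_{Q_v}(\varphi)\ge0$ for all $v$, and *$B$-definite* if $T_{Q_v}(\varphi)>0$ for all $v$. Empty blocks are ignored.

We start by adding one vertex to $B$.

**Lemma 3.1.** *Let $e=\{u,w\}$ be an edge with $u\in B$ and $w\notin B$. Put $B'=B\cup\{w\}$ and $D=Q_w\setminus Q_e$. The $B'$-definite extensions of a $B$-definite function are in bijection with the pairs $(\delta,\beta)$ such that:*

1. *$\delta:H^{\Gamma_e}\to H^{D}$ commutes with left translation by $\Gamma_e$, and $\|\delta\|<1$;*
2. *$\beta$ is a strictly positive definite function on the finite group $\Gamma_w$, with $\beta(1)=I$ and $\beta=0$ on $\Gamma_e\setminus\{1\}$.*

*Proof.* By definition, $E(B')=E(B)\cup Q_w\cup Q_w^{-1}\cup\Gamma_w$. We first locate the repetitions in this union.

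- A subtree that contains $w$ and meets $B$ contains $u$. So $Q_w\cap E(B)=Q_e$.
- For $g\in\Gamma_w$, the tree $gB$ lies in the component of $gu$ in $X\setminus\{w\}$. So $\Gamma_w\cap E(B)=\Gamma_e$.
- Since $w\notin B$, we have $\Gamma_w\cap Q_w=\emptyset$.
- If $g\in D\cap D^{-1}$, then both $\{u,w\}$ and $\{gw,gu\}$ join the disjoint subtrees $B$ and $gB$. This forces $gw=u$ and $gu=w$, which is excluded.

Hence we have a disjoint union
$$E(B')=E(B)\sqcup D\sqcup D^{-1}\sqcup(\Gamma_w\setminus\Gamma_e).$$
The unknowns are therefore arbitrary values on $D^{-1}$, whose adjoints give the values on $D$, and values on $\Gamma_w\setminus\Gamma_e$ subject to $\varphi(g^{-1})=\varphi(g)^*$. Passing to $B'$ changes $Q_v$ only for $v\in\Gamma w$, and replaces $Q_w$ by $Q_w\sqcup\Gamma_w$. So the only condition to be met is $T_{Q_w\cup\Gamma_w}(\varphi)>0$.

Consider first the submatrix indexed by $D\sqcup Q_e\sqcup\Gamma_e$. Its parts indexed by $D\cup Q_e=Q_w$ and by $Q_e\cup\Gamma_e\subset Q_u$ are known, positive and invertible. Let $\Delta_1$ and $\Delta_2$ be the Schur complements of $T_{Q_e}$ in these two parts. The remaining block
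$$Z=\big(\varphi(q^{-1}g)\big)_{q\in D,\ g\in\Gamma_e}$$
is an arbitrary $\Gamma_e$-equivariant operator, and choosing it amounts to choosing $\varphi$ on $D^{-1}$. Taking the Schur complement of $T_{Q_e}$, as in [7], we see that the submatrix is $>0$ exactly when
$$Z=T_{D,Q_e}T_{Q_e}^{-1}T_{Q_e,\Gamma_e}+\Delta_1^{1/2}\,\delta\,\Delta_2^{1/2},\qquad\|\delta\|<1,$$
where double subscripts denote rectangular blocks. All the known operators here are $\Gamma_e$-equivariant, so $Z$ is equivariant if and only if $\delta$ is.

Once $\delta$ is fixed, $T_{Q_w,\Gamma_w}$ is known. The Schur complement of $T_{Q_w}$ in $T_{Q_w\cup\Gamma_w}$ is $\Gamma_w$-invariant. It therefore has the form $T_{\Gamma_w}(\psi)$, where $\varphi-\psi$ is a known function on $\Gamma_w$. The function $\psi$ is known on $\Gamma_e$, with $T_{\Gamma_e}(\psi)>0$, and is free elsewhere up to Hermitian symmetry.

Put $\Delta=T_{\Gamma_w}(\psi\,\mathbf 1_{\Gamma_e})>0$. This matrix is block diagonal over the left cosets of $\Gamma_e$. The relation
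$$T_{\Gamma_w}(\psi)=\Delta^{1/2}\,T_{\Gamma_w}(\beta)\,\Delta^{1/2}$$
is a bijection between the choices of $\psi$ with $T_{\Gamma_w}(\psi)>0$ and the functions $\beta$ in (2). □

A *generating sequence* is a chain of subtrees $B_0=\{o\}\subset B_1\subset\cdots$ with union $X$, each obtained by adding one vertex. When $\mathbb Z$ acts on the line, the sets $Q_o$ are the intervals $\{-p(n),\dots,q(n)\}$ of [5]. In that case $\beta$ is trivial and, for $H=\mathbb C$, $\delta$ is a point of the open unit disk. For free groups the next result is essentially that of [2].

**Theorem 3.2 (Favard).** *Fix a generating sequence. The strictly positive definite functions $\Gamma\to\mathcal B(H)$ are in bijection with the sequences*
$$\varphi_0,\ (\delta_1,\beta_1),\ (\delta_2,\beta_2),\ \dots$$
*Here $\varphi_0$ is any strictly positive definite function on $\Gamma_o$, and the pairs $(\delta_n,\beta_n)$ range independently over the sets given by Lemma 3.1 for $B_{n-1}\subset B_n$.*

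*Proof.* We have $E(B_0)=\Gamma_o$, and every finite subset of $\Gamma$ lies in the set $Q_o$ associated with some $B_n$. So a function is strictly positive definite if and only if its restriction to $E(B_n)$ is $B_n$-definite for all $n$. Now apply Lemma 3.1 at each step. □

**Corollary 3.3.** *Every $B$-positive function extends to a positive definite function on $\Gamma$.*

*Proof.* Add $\varepsilon I$ to $\varphi(1)$, and exhaust $X$ starting from $B$. At each step take $\delta=0$ and $\beta=I\,\mathbf 1_{\{1\}}$. The resulting extensions are bounded by $\|\varphi(1)\|+\varepsilon$. Take a pointwise weak cluster point as $\varepsilon\to0$. □

## 4. Chordal graphs and the extension problem

Let $E=E^{-1}\subset\Gamma$ contain $1$. In the graph $\operatorname{Cay}(\Gamma,E)$, two distinct elements $x,y$ are adjacent when $x^{-1}y\in E$. A *clique* is a set of pairwise adjacent vertices. A graph is *chordal* if it has no induced cycle of length at least four.

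We first show that finite chordal sets come from the construction of Section 3. Invariant tree decompositions of chordal graphs are also obtained in [10], and the link with virtually free groups appears in [6]. We include a direct proof.

**Lemma 4.1.** *Suppose that $E$ is finite and generates $\Gamma$, and that $\operatorname{Cay}(\Gamma,E)$ is chordal. Then $E=E(B)$ for some tree action and some finite subtree $B$.*

*Proof.* Let $\omega$ be the largest size of a clique. We construct forests $X_\omega=\emptyset,X_{\omega-1},\dots,X_0$ with $\Gamma$-actions, whose vertices $v$ are labelled equivariantly by cliques $Q_v$. An edge is labelled by the intersection of the labels of its ends. Write $X_j[\sigma]$ for the subgraph induced by the vertices whose labels contain $\sigma$. We require that:

- all vertex and edge labels of $X_j$ have more than $j$ elements;
- $X_j[\{g\}]$ is finite for every $g\in\Gamma$;
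- $X_j[\sigma]$ is nonempty and connected for every clique $\sigma$ with $|\sigma|>j$.

Given $X_j$ with $j\ge1$, first subdivide every edge and give the midpoint the label of the edge. The three properties persist. Moreover, for $\sigma\ne\emptyset$ the centre of each component of $X_j[\sigma]$ is now a vertex. For every clique $\sigma$ of size $j$, add a vertex $v_\sigma$ with label $\sigma$, and join it to the centre of each component of $X_j[\sigma]$. This construction is equivariant, and the resulting graph $X_{j-1}$ has the three properties.

It remains to see that $X_{j-1}$ is a forest. A cycle would pass through some $v_\sigma$. The rest of it would be a path avoiding $v_\sigma$ between vertices $w,w'$ in different components of $X_j[\sigma]$. Each edge label on this path either has more than $j$ elements or is a $j$-clique other than $\sigma$. So each of them contains an element outside $\sigma$. Consecutive edge labels lie in a common clique. Hence some $y\in Q_w\setminus\sigma$ and $y'\in Q_{w'}\setminus\sigma$ are joined by a path in $\operatorname{Cay}(\Gamma,E)\setminus\sigma$.

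Let $y=z_0,\dots,z_t=y'$ be a shortest such path. Each $s\in\sigma$ is adjacent to $z_0$ and $z_t$, and so to every $z_l$ by chordality. Thus $\sigma\cup\{z_l,z_{l+1}\}$ is a clique, and the connected graphs $X_j[\sigma\cup\{z_l\}]$ meet consecutively. They join $w$ to $w'$ inside $X_j[\sigma]$, a contradiction.

Let $X$ be $X_0$ subdivided once more, so that no edge is reversed, and put $B=X[\{1\}]$. Then $gB=X[\{g\}]$, so the labels are the sets $Q_v$ of Section 3, and $E(B)=E$. Since $E$ generates $\Gamma$, the forest $X$ is connected. All labels are finite and nonempty, and $B$ is finite. Hence $X$ is locally finite, with finite stabilizers and finitely many orbits. □

The obstructions will come from the next lemma. It converts an ordinary matrix completion problem into a block Toeplitz one. The matrix units are denoted by $e_{ij}$.

**Lemma 4.2.** *Let $x_1,\dots,x_L\in\Gamma$, with repetitions allowed. Let $K$ and $P$ be Hermitian $L\times L$ matrices with $P\ge0$, and put*
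$$\varphi(g)=\sum_{x_i^{-1}x_j=g}K_{ij}\,e_{ij},\qquad f=\sum_{i,j}P_{ij}\,e_{ij}\;x_i^{-1}x_j .$$
*Then $f$ is nonnegative and $[f,\varphi]=\sum_{i,j}P_{ij}K_{ij}$. Moreover, $T_S(\varphi)\ge0$ provided that, for every $\gamma\in\Gamma$, the principal submatrix of $K$ indexed by $\{i:x_i\in\gamma S\}$ is positive semidefinite.*

*Proof.* The operator $f(\pi)=\big(P_{ij}\,\pi(x_i)^*\pi(x_j)\big)_{i,j}$ is unitarily equivalent to $P\otimes I$. The value of the pairing is immediate.

The entry of $T_S(\varphi)$ in position $((s,i),(t,j))$ is $K_{ij}$ if $x_is^{-1}=x_jt^{-1}$, and is zero otherwise. Grouping the indices $(s,i)$ according to $\gamma=x_is^{-1}$ exhibits $T_S(\varphi)$ as the direct sum of the stated submatrices. □

For $L\ge3$, let $W$ be the adjacency matrix of the cycle $1,2,\dots,L$, with the sign of one edge changed. Its eigenvalues are $2\cos((2j+1)\pi/L)$. Hence
$$P=2\cos(\pi/L)\,I-W\ge0. \tag{4.1}$$
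If $K$ has unit diagonal and agrees with $W$ on the edges of the cycle, then
$$\sum_{i,j}P_{ij}K_{ij}=-2L\big(1-\cos(\pi/L)\big)<0. \tag{4.2}$$

We can now prove the group analogue of the completion theorem of Grone, Johnson, Sá and Wolkowicz [8]. Part (1) is the conjecture of [3]. Part (2) removes the amenability assumption of [3] when $E$ is finite. A function $\varphi$ on $E$ is *partially positive* if $T_Q(\varphi)\ge0$ for every finite clique $Q$.

**Theorem 4.3.** *Let $\Gamma$ be any group, and let $E=E^{-1}$ contain $1$.*

1. *If $\operatorname{Cay}(\Gamma,E)$ is not chordal, then some matrix-valued partially positive function on $E$ has no positive definite extension.*
2. *If $\operatorname{Cay}(\Gamma,E)$ is chordal and $E$ is finite, then every operator-valued partially positive function on $E$ has a positive definite extension.*

*Proof.* (1) Let $x_1,\dots,x_L$ be an induced cycle with $L\ge4$. Apply Lemma 4.2 with $K=I+W$ and with $P$ as in (4.1). A clique contains at most two of the $x_i$, and they are consecutive. So $\varphi|_E$ is partially positive. The polynomial $f$ is supported in $E$, so (4.2) and (P2) rule out an extension.

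(2) Lemma 4.1 and Corollary 3.3 give an extension to the subgroup generated by $E$. Extend it by zero to $\Gamma$. □

Outside the virtually free groups much more fails. No finite Toeplitz matrix suffices to recognize even the moments of degree one.

**Theorem 4.4.** *Let $A\subset\Gamma$ be a finite symmetric set generating a subgroup $\Gamma_0$ that is not virtually free. Then for $R=1,2,\dots$ there are a nonnegative matrix Laurent polynomial $f_R$ and a matrix function $\varphi_R$ such that:*

1. *the $f_R$ are supported in $A\cup\{1\}$ and have uniformly bounded coefficients;*
2. *$[f_R,\varphi_R]<0$;*
3. *for every finite $S\subset\Gamma$, we have $T_S(\varphi_R)\ge0$ for all large $R$.*

*Proof.* Let $d$ be the word metric of $\Gamma_0$. Proposition 2.3 with $r=2R$ gives a closed path $x_1,\dots,x_L$, with $L>p$. Its part $x_1,\dots,x_p$ is geodesic, and $d(x_l,x_c)>2R$ for $l>p$. Define a symmetric matrix $K$ by
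$$K_{ij}=K_{ji}=-1\quad\text{if } i\le c<j\le p,$$
with all other entries equal to $1$. Among the edges of the cycle, only $\{c,c+1\}$ receives the sign $-1$. Choose $W$ accordingly, take $P$ from (4.1), and let $f_R,\varphi_R$ be given by Lemma 4.2. Then (2) is (4.2). Each coefficient of $f_R$ has at most three nonzero entries in any row or column, all bounded by $2$, so (1) holds.

Let $R$ be at least the largest length of an element of $S^{-1}S\cap\Gamma_0$, and put $J=\{i:x_i\in\gamma S\}$. Then $d(x_i,x_j)\le R$ for $i,j\in J$. If $J$ contains no pair with $i\le c<j\le p$, the submatrix of $K$ on $J$ has all entries equal to $1$.

If $J$ contains such a pair, then $d(x_i,x_c)\le j-i\le R$. So $d(x_l,x_c)\le2R$ for all $l\in J$, and hence $J\subset\{1,\dots,p\}$. The submatrix is then $(\epsilon_l\epsilon_{l'})$, where $\epsilon_l=1$ for $l\le c$ and $\epsilon_l=-1$ for $l>c$. In both cases it is positive semidefinite, and (3) follows from Lemma 4.2. □

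## 5. Quadrature formulas on groups

On the circle, a Szegő formula arises by completing the truncated multiplication operator to a unitary matrix [5]. The same device works for free groups [9]. In general the completion must also respect the relations of the group. We arrange this by keeping the finite stabilizers in multiples of their regular representations, as in Serre's proof that finite graphs of finite groups are virtually free [23].

**Theorem 5.1.** *Consider a tree action, a finite subtree $B$, and a $B$-positive function $\varphi$ with $k\times k$ values. If $N\ge k\max_v|Q_v|$ is a multiple of $m(\Gamma)$, then $\varphi$ has a quadrature formula of size $N$, exact on $E(B)$.*

*Proof.* Suppose first that $\varphi$ is $B$-definite. Let $H_v=\mathbb C^{Q_v}\otimes\mathbb C^k$, with the inner product
$$\langle t\otimes y,\ s\otimes x\rangle=\langle\varphi(s^{-1}t)y,\ x\rangle .$$
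Left translation by $\gamma$ maps $H_v$ unitarily onto $H_{\gamma v}$. For an edge $e=\{u,v\}$, the space $H_e=\mathbb C^{Q_e}\otimes\mathbb C^k$ is a common subspace of $H_u$ and $H_v$.

Since $\Gamma_v$ acts freely on $Q_v$, its order divides $N-k|Q_v|$. For one vertex in each orbit, choose a $\Gamma_v$-invariant set $\Omega_v\subset\Gamma\times\mathbb N$ of this cardinality, and put $\Omega_{\gamma v}=\gamma\Omega_v$. The spaces
$$\widehat H_v=H_v\oplus\ell^2(\Omega_v)$$
have dimension $N$, and $\gamma$ maps $\widehat H_v$ unitarily onto $\widehat H_{\gamma v}$.

Let $e=\{u,v\}$. In each of $\widehat H_u$, $\widehat H_v$ and $H_e$, the group $\Gamma_e$ permutes a basis freely. So the three characters vanish off the identity. It follows that $\widehat H_u\ominus H_e$ and $\widehat H_v\ominus H_e$ have the same character, and there is a $\Gamma_e$-equivariant unitary operator
$$\tau_e:\widehat H_u\ominus H_e\longrightarrow\widehat H_v\ominus H_e .$$
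Make this choice for one edge in each orbit, and set
$$U_{v,u}=I_{H_e}\oplus\tau_e,\qquad U_{\gamma v,\gamma u}=\gamma\,U_{v,u}\,\gamma^{-1},\qquad U_{\gamma u,\gamma v}=U_{\gamma v,\gamma u}^{-1}.$$
This is consistent, because $\tau_e$ is equivariant and no edge is reversed.

For arbitrary vertices, let $U_{v,u}:\widehat H_u\to\widehat H_v$ be the product of these operators along the path from $u$ to $v$. Since $X$ is a tree,
$$U_{w,v}U_{v,u}=U_{w,u},\qquad\gamma\,U_{v,u}=U_{\gamma v,\gamma u}\,\gamma. \tag{5.1}$$
Fix a vertex $o$. By (5.1), $\pi(\gamma)=U_{o,\gamma o}\,\gamma$ is a unitary representation of $\Gamma$ on $\widehat H_o$.

For $g\in\Gamma$, define $V_gx=U_{o,v}(g\otimes x)$, where $v$ is any vertex of $gB$. The choice of $v$ is irrelevant, because $gB$ is connected and $g\otimes x\in H_e$ for each of its edges $e$. By (5.1), $\pi(\gamma)V_g=V_{\gamma g}$. If $g\in E(B)$, take $v\in B\cap gB$ to obtain
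$$\langle\pi(g)V_1y,\ V_1x\rangle=\langle g\otimes y,\ 1\otimes x\rangle_{H_v}=\langle\varphi(g)y,\ x\rangle .$$
This is the required formula.

If $\varphi$ is only $B$-positive, add $\varepsilon I$ to $\varphi(1)$ and write the resulting formulas in orthonormal bases. The matrices $V_1$ remain bounded as $\varepsilon\to0$, the unitary group $U(N)$ is compact, and $\Gamma$ is finitely generated. Hence a subsequence converges to a formula for $\varphi$. □

We can now describe the sets that play the role of the intervals of $\mathbb Z$.

**Theorem 5.2.** *Let $S$ be a finite nonempty set such that $S^{-1}S$ generates $\Gamma$. The following are equivalent.*

1. *Every matrix function $\varphi$ with $T_S(\varphi)\ge0$ has a quadrature formula exact on $S^{-1}S$.*
2. *$S$ has the extension property.*
3. *Every nonnegative matrix Laurent polynomial supported in $S^{-1}S$ is a square over $S$.*
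4. *$\operatorname{Cay}(\Gamma,S^{-1}S)$ is chordal, and each of its cliques lies in a left translate of $S$.*

*In this case $\Gamma$ is virtually free. For $k\times k$ values, the size in (1) can be taken to be the least multiple of $m(\Gamma)$ that is at least $k|S|$.*

*Proof.* The implication (1)⇒(2) is clear, and (2)⇒(3) is Proposition 2.1.

Assume (3). If the graph had an induced cycle of length at least four, the pair $f,\varphi$ in the proof of Theorem 4.3(1) would contradict (P1). Suppose next that a clique $\{x_1,\dots,x_L\}$ lies in no translate of $S$. Apply Lemma 4.2 with all entries of $P$ equal to $1$, and with $K=(L-1)I-P$. Every proper principal submatrix of $K$ is positive semidefinite, so $T_S(\varphi)\ge0$. But $f$ is supported in $S^{-1}S$ and $[f,\varphi]=-L$, again contradicting (P1). This proves (4).

Assume (4). By Lemma 4.1, $S^{-1}S=E(B)$ for some tree action, so $\Gamma$ is virtually free. Each $Q_v$ is a clique, and hence lies in a translate of $S$. Thus $|Q_v|\le|S|$, and $T_S(\varphi)\ge0$ implies that $\varphi$ is $B$-positive. Theorem 5.1 gives (1) with the stated size. □

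It remains to find arbitrarily large sets of this kind whose cardinality is divisible by $m(\Gamma)$.

**Lemma 5.3.** *Let $\Gamma$ be finitely generated and virtually free. There are a tree action and a vertex $o$ with the following property. Every finite subtree is contained in a finite subtree $B$ for which each $Q_v$ lies in a left translate of $Q_o$, and $m(\Gamma)$ divides $|Q_o|$.*

*Proof.* If $\Gamma$ is finite, take a tree with one vertex. Otherwise take any tree action and remove orbits of leaves until none is left. Let $o$ be a vertex whose stabilizer has maximal order, and define the height of $v$ as its distance to the orbit $\Gamma o$.

In each vertex orbit other than $\Gamma o$, choose a vertex $v$ and a neighbour $v'$ whose height is one less. For every $\gamma$, declare $\gamma v'$ to be a *lower neighbour* of $\gamma v$. Then $v$ has $i_v=[\Gamma_v:\Gamma_v\cap\Gamma_{v'}]$ lower neighbours.

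Let $\mathcal C(v)$ be the finite subtree reached from $v$ by passing repeatedly to lower neighbours, and put $n_v=|\mathcal C(v)\cap\Gamma o|$. We have
$$n_o=1,\qquad n_v=i_v\,n_{v'},\qquad |\Gamma_v|\ \text{ divides }\ n_v|\Gamma_o|. \tag{5.2}$$
The last statement follows by induction on the height, since $|\Gamma_v|$ divides $i_v|\Gamma_{v'}|$.

Call a subtree *closed* if it contains the lower neighbours of all its vertices. Every finite subtree has a finite closure, namely the union of the corresponding trees $\mathcal C(v)$. If $B$ is closed, so are its translates, and therefore $Q_v\subset Q_{v'}$ for every lower neighbour $v'$ of $v$. Hence each $Q_v$ lies in some $\gamma Q_o$. Also
$$|Q_o|=|\Gamma_o|\cdot|B\cap\Gamma o|. \tag{5.3}$$

If $X$ is a line, every stabilizer contains the kernel of the action with index one or two. Then $m(\Gamma)=|\Gamma_o|$, and any closed $B$ will do.

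Suppose now that some vertex has degree at least three. Let $M$ be the least common multiple of the $n_v$. By (5.2) and (5.3), it suffices to enlarge a given nonempty finite subtree $B_0$ to a finite closed subtree $B$ such that $M$ divides $|B\cap\Gamma o|$.

For $v\notin\Gamma o$ put $c_v=(i_v-1)\,n_{v'}$. No prime divides $M$ and all the $c_v$. Indeed, given a prime $p\mid M$, take $v$ of least height with $p\mid n_v$. Then $p\nmid n_{v'}$ and $p\mid i_v$, so $p\nmid c_v$.

For an oriented edge $(u,v)$, let $Y(u,v)$ be the component of $v$ after deleting that edge. We call it a half-tree. Every half-tree contains a translate of any other. To see this, take the quotient of $X$ by a free subgroup of finite index. It is a finite connected graph with all degrees at least two, and it is not a cycle. In such a graph, any oriented edge can be reached from any other by a path without backtracking [15]. Lifting the path to $X$ gives the inclusion.

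The spheres of $X$ have unbounded cardinality, so there are arbitrarily many pairwise disjoint half-trees missing $B_0$. We may therefore choose pairwise disjoint half-trees $Y(v_j',v_j)$ missing $B_0$, with $v_j'$ a lower neighbour of $v_j$, so that each orbit other than $\Gamma o$ contains $M$ of the vertices $v_j$.

The complement of these half-trees is a closed subtree containing $B_0$ and all the $v_j'$. Hence there is a finite closed subtree $B_1$ that contains $B_0$ and all the $v_j'$, and misses the half-trees. Adding $\mathcal C(v_j)$ to $B_1$ preserves closedness. It adds exactly $c_{v_j}$ vertices of $\Gamma o$, all inside $Y(v_j',v_j)$, so the different additions are independent. Since the $c_v$ generate $\mathbb Z/M\mathbb Z$, a suitable selection of them makes $|B\cap\Gamma o|$ divisible by $M$. □

We have arrived at the main result. An *exhaustion* is a sequence of finite sets $S_1\subset S_2\subset\cdots$ with union $\Gamma$.

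**Theorem 5.4.** *Let $\Gamma$ be a group with a finite symmetric generating set $A$. The following are equivalent.*

- **(a)** *$\Gamma$ is virtually free.*
- **(b)** *(Szegő quadrature.) There is an exhaustion such that, for all $n$ and $k$, every $k\times k$ matrix function $\varphi$ with $T_{S_n}(\varphi)\ge0$ has a quadrature formula of size $k|S_n|$, exact on $S_n^{-1}S_n$.*
- **(c)** *(Carathéodory–Toeplitz.) There is an exhaustion by sets with the extension property.*
- **(d)** *There is a finite set $S$ with $A\cup\{1\}\subset S^{-1}S$ such that every matrix function $\varphi$, of any size, with $T_S(\varphi)\ge0$ agrees on $A\cup\{1\}$ with a positive definite function.*
- **(e)** *(Fejér–Riesz.) Every nonnegative Laurent polynomial with coefficients in $\mathcal B(\ell^2)$ is a square over some finite set.*

*Proof.* Assume (a). By Lemma 5.3 we can exhaust $X$ by an increasing sequence of subtrees $B_n$ with the two stated properties. The sets $S_n=\{g:g^{-1}o\in B_n\}$ exhaust $\Gamma$, and $E(B_n)=S_n^{-1}S_n$. If $T_{S_n}(\varphi)\ge0$, then $\varphi$ is $B_n$-positive. Theorem 5.1 applies with $N=k|S_n|$ and gives (b).

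The implications (b)⇒(c)⇒(d) are clear, and (c)⇒(e) is Proposition 2.1.

Finally, suppose that (a) fails, and take $f_R,\varphi_R$ from Theorem 4.4. By (P2), no $\varphi_R$ agrees on $A\cup\{1\}$ with a positive definite function. So (d) fails. The direct sum $f=\bigoplus_Rf_R$ is a nonnegative Laurent polynomial with bounded coefficients. If it were a square over $S$, then by compression so would be every $f_R$. For large $R$ this contradicts (P1), so (e) fails. □

**Corollary 5.5.** *An arbitrary group satisfies (e) if and only if all its finitely generated subgroups are virtually free.*

*Proof.* Necessity follows from Theorem 4.4 by the same direct sum. Conversely, a nonnegative $f$ is supported in a finitely generated subgroup $\Gamma_0$. Every unitary representation of $\Gamma_0$ is contained in the restriction of the representation it induces. So $f$ is nonnegative on $\Gamma_0$, and Theorem 5.4 applies. □

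**Remark 5.6.** Conditions (d) and (e) cannot be restricted to scalar coefficients, since both would then hold for $\mathbb Z^2$. For (e) this is a theorem of Scheiderer [22]. For (d), with the standard generators, it holds because any two points of the closed unit disk are the first moments of a product probability measure on the torus. We do not know whether (b) or (c) with $k=1$ alone implies (a). Also, (b) concerns all positive semidefinite Toeplitz matrices. We prove no converse when quadrature formulas are required only for functions that are positive definite on the whole group.

## 6. Examples

**Example 6.1 (the unit circle).** Let $\Gamma=\mathbb Z$, and let $S$ satisfy the hypothesis and the conditions of Theorem 5.2. Write $S-S=E(B)$. The generator of $\mathbb Z$ translates a line in $X$. The projection $J$ of $B$ onto this line is not a single vertex, because $E(B)\ne\{0\}$. Hence $J\subset B$, and $B$ meets one of its translates exactly when $J$ meets the corresponding translate of $J$.

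It follows that $S-S=\{-n,\dots,n\}$ for some $n$. The clique $\{0,\dots,n\}$ lies in a translate of $S$, so $S$ is an interval. Thus, up to a monomial factor, the spaces $\Lambda_{-p,q}$ of [5] are the only ones that occur.

For the action on the line, with $k=1$, $T_S(\varphi)>0$ and $N=|S|$, the operator $\tau_e$ of Theorem 5.1 is a single unimodular number. The construction then gives the unitary completions of the truncated multiplication operator, which are the matrices with parameter $u\in\mathbb T$ of [5, Section 5].

**Example 6.2 (the modular group).** Let $\Gamma=\mathrm{PSL}_2(\mathbb Z)=\langle a,b\mid a^2=b^3=1\rangle$, so that $m(\Gamma)=6$. It acts on the subdivided trivalent tree, with $\Gamma_o=\langle b\rangle$. The closed subtrees are the subdivided subtrees of the trivalent tree. One with $2n$ trivalent vertices gives a set $S$ with $6n$ elements, and formulas of size $6nk$.

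The first case is $S=\{1,b,b^2,a,ba,b^2a\}$, for which
$$S^{-1}S=\{1,\ b,\ b^2,\ a,\ ba,\ b^2a,\ ab,\ ab^2,\ aba,\ ab^2a\}.$$
Ten scalar values on this set are moments of a unitary representation exactly when their $6\times6$ Toeplitz matrix is positive semidefinite. A representation of dimension six then suffices.

**Example 6.3 (the two-dimensional torus).** Let $\Gamma=\mathbb Z^2$ and $S=\{0,\dots,n\}^2$. Let $x_1,\dots,x_L$, with $L=4n+4$, run around the boundary of a square of side $n+1$. Define $K_{ij}$ as the product of the signs of $W$ along the shorter arc from $i$ to $j$, and as zero for antipodal indices.

A translate of $S$ cannot meet two opposite sides of the square. So it meets the cycle inside an arc with at most $2n$ edges, on which $K$ is positive semidefinite of rank one. Lemma 4.2 and (4.1) give an $L\times L$ matrix polynomial $f$ in the span of $1,z_1^{\pm1},z_2^{\pm1}$, with $0\le f\le4I$ on the torus. By (4.2),
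$$[f+\varepsilon I,\varphi]=L\left(\varepsilon-4\sin^2\frac{\pi}{8n+8}\right).$$
Hence $f+\varepsilon I$ is not a sum of Hermitian squares of polynomials of degree at most $n$ in each variable, for any
$$\varepsilon<4\sin^2\frac{\pi}{8n+8}\sim\frac{\pi^2}{16n^2}.$$
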